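# Magnitudes Are Almost Free: Spectral Optimization with Unknown Row Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Muown writes a weight matrix as $\mathrm{Diag}(g)D$, trains the direction $D$ in the spectral geometry, and trains the row magnitudes $g$ separately. Each choice of $g$ defines a different geometry, and existing guarantees for spectral methods cover one such geometry at a time. We determine the price of not knowing $g$ in online convex optimization. For rank-one gradients, such as per-example gradients of a linear layer, a single learner attains the optimal regret under every rescaling of rows and columns, up to one logarithmic factor and a lower-order term. Behind this is a noncommutative Khintchine inequality that holds uniformly over all diagonal scalings, with a sharp factor $\sqrt{\log(mn)}$. This learner takes exponential time. We also give a polynomial-time learner for gradients of any rank. Up to logarithms and a lower-order term, it is minimax optimal for every permutation-invariant geometry on $g$ at once, including $\ell_\infty$, $\ell_1$ and sparsity constraints. Neither learner has a learning rate or a weight decay to tune.

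## 1 Introduction

Matrix-aware optimizers such as Shampoo (Gupta et al., 2018) and Muon (Jordan et al., 2024) treat an $m\times n$ layer as an operator with one scale, which is set through the learning rate and the weight decay. Lion et al. (2026) split the spectral norm into a row-magnitude factor and a row-coherence factor. Their optimizer Muown learns one magnitude per row. It improves on tuned Muon in language-model pre-training and is largely insensitive to weight decay.

The theory of this split is incomplete. The convergence rate proved for Muown is that of Muon, and any advantage rests on a measured inequality between noise coefficients. Lion et al. also leave open what happens when the $\ell_\infty$ geometry on the magnitudes is replaced by another, such as $\ell_1$.

Both issues lead to one question: *can an optimizer that has to learn the magnitudes do as well as a spectral method that is told them in advance?* The answer is known to be yes for a single scale (Cutkosky and Orabona, 2018). With $m$ scales there are exponentially many candidate geometries. Generic model selection then costs a factor $\sqrt m$, which cancels the whole advantage of the spectral norm over the Euclidean norm. We show that for a linear layer with convex losses the true cost is logarithmic.

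### 1.1 Contribution

- We prove that magnitudes cannot overfit gradient noise. With high probability, every diagonal rescaling of a random signed sum of rank-one matrices has nuclear norm at most $O(\sqrt{\log(mn)})$ times its own mean (Theorem 1).
- We construct a learner that is near-optimal for all row and column magnitudes simultaneously, on every sequence of rank-one gradients (Theorem 2). This is impossible for non-diagonal magnitudes (Proposition 2).
- We give an efficient learner that combines trainable row gains with shared preconditioners. It attains the minimax regret, up to logarithms and a lower-order term, for every permutation-invariant geometry on the row magnitudes (Theorem 3).

Section 2 discusses earlier work. Section 3 presents the inequality and the algorithms, and Section 4 states their guarantees. All proofs are in Appendix A.

## 2 Related Work

**Magnitude and Direction.** Muown builds on weight normalization (Salimans and Kingma, 2016). Hübler et al. (2026) interpret its stored row norms as an angular step-size schedule, and Hägele et al. (2026) study a related decoupling. Row-wise mechanisms do not automatically help Muon: Zhang and Lin (2026) prove that NorMuon loses a factor $m$ in the worst case.

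**Regret in the Spectral Geometry.** One-sided Shampoo, also called ASGO, has regret of order $\mathrm{tr}(\sum_t G_t^\top G_t)^{1/2}$ on the unit spectral ball (An et al., 2025; Xie et al., 2025). Jiang et al. (2026) and Kovalev (2026) remove its costly projections. Foster, Rakhlin and Sridharan (2017) bound regret by empirical Rademacher complexity for a fixed norm. Zhang et al. (2026) analyze purely row-wise preconditioning. In each case the geometry is chosen beforehand.

**Parameter-Free Learning.** We use the betting view of Orabona and Pál (2016), with a self-normalized potential in the style of Cutkosky (2020) and Mhammedi and Koolen (2020). Foster, Kale, Mohri and Sridharan (2017) select among $N$ geometries at a cost that scales with $\sqrt{\log N}$. Here $\log N$ is at least of order $m$.

**Determinants.** The noncommutative Khintchine inequality of Lust-Piquard and Pisier (1991) computes the expected nuclear norm for one fixed scaling. Controlling the volumes of all subsets at logarithmic cost per dimension is an idea from dimension reduction (Magen and Zouzias, 2008). We also borrow operator scaling (Gurvits, 2004), the stable-polynomial inequality of Anari and Oveis Gharan (2017), determinant doubling (Abbasi-Yadkori et al., 2011), and exponentially growing weights from online covering (Alon et al., 2003).

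Our starting observation is that rescaling multiplies each minor of a matrix by a scalar. Tests on minors therefore need no knowledge of the magnitudes, and together they control every rescaled nuclear norm.

## 3 Method

**Notation.** We write $\|\cdot\|_{S_p}$ for Schatten norms, so $S_\infty$ is the spectral norm, $S_1$ the nuclear norm, and $S_2$ the Frobenius norm. Row $i$ of $A$ is the column vector $A_i$, and $A_{IJ}$ is a submatrix. For $g\in\mathbb R^m$ and $h\in\mathbb R^n$, put
$$A^{g,h}=\mathrm{Diag}(g)\,A\,\mathrm{Diag}(h).$$
The $\epsilon_t$ are independent uniform signs. The *noise coefficient* of matrices $G_1,\dots,G_T\in\mathbb R^{m\times n}$ at magnitudes $(g,h)$ is
$$\mathcal R(g,h)=\mathbb E_\epsilon\Big\|\sum_t\epsilon_tG_t^{g,h}\Big\|_{S_1}.$$

In round $t\le T$, a learner plays $W_t\in\mathbb R^{m\times n}$ and then observes $G_t$ with $\|G_t\|_{S_\infty}\le1$. The gradients may be chosen adaptively. Put
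$$M_t=-\sum_{s\le t}G_s,\qquad \mathrm{Reg}(U)=\sum_{t=1}^T\langle G_t,W_t-U\rangle .$$
We consider comparators with $\|U\|_{S_1}\le B$, where $B\ge1$. This bound can be very crude, since it enters only through
$$\ell=\lceil\log_2(8mnTB)\rceil .$$

### 3.1 Motivation

**Fitting Magnitudes to Noise.** Over directions with $\|D\|_{S_\infty}\le1$, the largest value of $\langle M_T,D^{g,h}\rangle$ is $\|M_T^{g,h}\|_{S_1}$. If the gradients are pure noise, its mean for fixed $(g,h)$ is $\mathcal R(g,h)$. Learning the magnitudes can be cheap only if choosing them after seeing the noise does not inflate this value much. The next statement reduces that question to finitely many tests.

**Proposition 1 (Minors Control All Rescalings).** *Let $X=\sum_t\epsilon_tA_t$, where each $A_t\in\mathbb R^{m\times n}$ has rank at most one, and let $\kappa>0$. Suppose that a matrix $M$ satisfies*
$$\det(M_{IJ})^2\le\kappa^{|I|}\,\mathbb E\det(X_{IJ})^2\qquad\text{whenever }|I|=|J|.\tag{1}$$
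*Then $\|M^{g,h}\|_{S_1}\le2\sqrt{3\kappa}\;\mathbb E\|X^{g,h}\|_{S_1}$ for all $g,h$.*

There are at most $(mn)^k$ minors of size $k$, and each is a polynomial of degree $k$ in the signs. The two exponents match, so a logarithmic $\kappa$ suffices.

**Theorem 1 (Uniform Khintchine Inequality).** *Let $G_1,\dots,G_T$ be fixed matrices of rank at most one, and let $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $g\in\mathbb R^m$ and $h\in\mathbb R^n$,*
$$\Big\|\sum_t\epsilon_tG_t^{g,h}\Big\|_{S_1}\le10\sqrt{\log(8mn/\delta)}\;\mathcal R(g,h).$$

The order of the factor is sharp. Take $n=1$, repeat each coordinate vector many times, and let $g$ select the largest of the $m$ nearly Gaussian entries.

### 3.2 Learning the Magnitudes

Both learners add up the plays of simple betting strategies, which we call *accounts*. An account has a threshold $\tau$ and an initial deposit $K_0>0$. It observes vectors $\gamma_t$, forms $y_t=-\sum_{s\le t}\gamma_s$, and maintains matrices $H_t\succ0$. Its play and its balance are
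$$w_t=\tfrac12K_{t-1}H_{t-1}^{-1}y_{t-1},\qquad K_t=K_{t-1}-\langle\gamma_t,w_t\rangle .$$
It *closes*, and plays zero from then on, as soon as $y_t^\top H_t^{-1}y_t>\tau$.

The first learner is for gradients $G_t=a_tb_t^\top$. Its accounts bet against violations of (1).

> **Algorithm 1 (Accounts on minors).** Set $d=\min(m,n)$ and $\lambda^2=32\ell^2d$. Open one account for each $1\le k\le d$, each pair $I,J$ of size $k$, and each pair of lists $\sigma,\sigma'\in\{0,\dots,T\}^{k\ell}$. Its deposit is $2^{-3\ell^2k}$, its threshold is $32\ell^2k$, and it starts from $L=R=\lambda\,\mathrm{Id}_k$ and $H_0=R\otimes L$.
>
> After round $t$, put $a=(a_t)_I$, $b=(b_t)_J$ and $\gamma_t=b\otimes a=\mathrm{vec}(ab^\top)$. Then:
>
> 1. If $a\neq0$, apply $L\leftarrow L+aa^\top/(a^\top L^{-1}a)$ once per occurrence of $t$ in $\sigma$.
> 2. If $b\neq0$, apply $R\leftarrow R+bb^\top/(b^\top R^{-1}b)$ once per occurrence of $t$ in $\sigma'$.
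> 3. Set $H_t=R\otimes L+\sum_{s\le t}\gamma_s\gamma_s^\top$.
>
> The play $W_t$ is the sum of all account plays, each placed in its block $I\times J$.

The second learner is efficient and accepts gradients of any rank. Each of its copies plays a vector of trainable row gains times a preconditioned direction, as Muown does.

> **Algorithm 2 (Accounts on rows).** Set $\tau=12\ell$. Run one copy for each $\mu\in\{2^j\sqrt\tau:1\le j\le2\ell\}$ and play the sum of their outputs. A copy starts with $Q=\mu\,\mathrm{Id}_n$, $r_i=1$, $K_i=1/(2m\ell)$, and all rows active. In round $t$:
>
> 1. Output $\mathrm{Diag}(c)\,M_{t-1}Q^{-1}$, where $c_i=K_i/(2\mu r_i)$ for active rows and $c_i=0$ otherwise.
> 2. Observe $G_t$. For each active row, set
> $$K_i\leftarrow K_i-c_i\,G_{t,i}^\top Q^{-1}M_{t-1,i},\qquad r_i\leftarrow r_i+\frac{G_{t,i}^\top Q^{-1}G_{t,i}}{\mu},\qquad p_i\leftarrow\min\Big\{1,\frac{e^{r_i-1}}{2m}\Big\}.$$
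> 3. Set $Q\leftarrow\big(Q^2+\sum_{i\text{ active}}p_i\,G_{t,i}G_{t,i}^\top\big)^{1/2}$.
> 4. Deactivate an active row if $M_{t,i}^\top Q^{-1}M_{t,i}>\tau\mu r_i$ (it *closes*), or else if $p_i=1$ (it *retires*).

A row whose gradients stay large after preconditioning gains weight in $Q$ exponentially fast. If its weight saturates, it is left to another copy. Each copy costs one Shampoo-type step per round, that is, $O(mn^2+n^3)$ operations.

## 4 Convergence Analysis

**Setup and Geometry.** The bounds below hold for every gradient sequence and every factorization of the comparator. If $G_t$ is an unbiased subgradient of a convex loss $\mathcal L$ at $W_t$, the average iterate satisfies
$$\mathbb E\mathcal L(\bar W)-\mathcal L(U)\le\mathbb E\,\mathrm{Reg}(U)/T .$$
Each regret bound is therefore also a stochastic convergence rate.

**Theorem 2 (All Magnitudes at Once).** *Suppose each $G_t$ has rank at most one. For all $g,h,D$ with $\|D^{g,h}\|_{S_1}\le B$, Algorithm 1 satisfies*
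$$\mathrm{Reg}(D^{g,h})\le1+100\,\ell\,\|D\|_{S_\infty}\Big(\mathcal R(g,h)+6\ell d\,\|g\|_2\|h\|_2\Big).$$
*If $U=\sum_jD_j^{g_j,h_j}$ and $\|U\|_{S_1}\le B$, the same bound holds with the term after the $1$ summed over $j$.*

The term containing $d$ grows only polylogarithmically in $T$. By Jensen's inequality, $\mathcal R(g,h)$ is at most the one-sided Shampoo bound, on either side, for the gradients $G_t^{g,h}$. The last sentence of the theorem covers entrywise, row-wise and block-wise geometries, even when the blocks are unknown.

To compare with the decomposition of Lion et al., let $g$ be the row norms of $U$, let $D$ have unit rows, and take $h=\mathbf 1$. Up to the factor $100\ell$, the leading term is
$$\sqrt{\lambda_{\max}(DD^\top)}\;\mathcal R(g,\mathbf 1).$$
The learner pays for row coherence, and the noise of each neuron is weighted by its own magnitude. The usual bound $\|U\|_{S_\infty}\mathcal R(\mathbf 1,\mathbf 1)$ weights every neuron by at least $\|g\|_\infty$.

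**Efficient Adaptation.** Let $V_i=\sum_tG_{t,i}G_{t,i}^\top$, and let $Z$ have independent rows $Z_i\sim\mathcal N(0,V_i)$. Define
$$\Gamma(g)=\mathbb E\|\mathrm{Diag}(g)Z\|_{S_1},\qquad\bar\Gamma(g)=\max_\pi\Gamma(g_\pi),$$
where $g_\pi$ ranges over the permutations of $g$. Jensen's inequality gives
$$\Gamma(g)\le\mathrm{tr}\Big(\sum_ig_i^2V_i\Big)^{1/2}.\tag{2}$$

**Theorem 3 (Every Symmetric Geometry in Polynomial Time).** *There is a universal constant $C$ such that, for gradients of any rank and all $g,D$ with $\|\mathrm{Diag}(g)D\|_{S_1}\le B$, Algorithm 2 satisfies*
$$\mathrm{Reg}(\mathrm{Diag}(g)D)\le1+C\,\|D\|_{S_\infty}\Big(\ell^{7/2}\,\bar\Gamma(g)+\ell^{3/2}\|g\|_1\Big).$$

Taking $g=\mathbf 1$ recovers the one-sided Shampoo bound up to logarithms and a lower-order term. If the $V_i$ agree up to constant factors, then $\bar\Gamma$ and $\Gamma$ agree up to constants, so the guarantee is specific to each $g$. The next result shows that the leading terms of both theorems cannot be improved beyond logarithms.

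**Proposition 2 (Optimality).** *The following hold for every learner.*

*(a) Fix $G_1,\dots,G_T$ and magnitudes $g,h$ known to the learner. On the sequence $\epsilon_tG_t$, which has the same noise coefficient,*
$$\mathbb E\sup_{\|D\|_{S_\infty}\le1}\mathrm{Reg}(D^{g,h})=\mathcal R(g,h).$$

*(b) Let $V_i\succeq0$ be arbitrary, let $T\ge mn+\sum_i\mathrm{tr}V_i$, and let $\mathcal G\subset\mathbb R^m$ be bounded and permutation invariant. There is a random gradient sequence with these $V_i$ on which*
$$\mathbb E\sup_{g\in\mathcal G,\ \|D\|_{S_\infty}\le1}\mathrm{Reg}(\mathrm{Diag}(g)D)\ge\tfrac1{\sqrt3}\sup_{g\in\mathcal G}\bar\Gamma(g).$$

*(c) Suppose $\mathrm{Diag}(g)$ may be replaced by any positive semidefinite matrix. Then, already for $n=1$ and any $T$ divisible by $m$, the worst-case regret exceeds the corresponding noise coefficient by a factor of at least $\sqrt{m/3}$.*

**A Polynomial Gap.** Theorem 3 can improve on spectral and row-wise guarantees at the same time. Let $n=k^2+k$ and $m=k^4$. Take orthonormal vectors $v_1,\dots,v_{k^2}$, and let $\Pi$ project onto their orthogonal complement. For each $j$, include one special row with $V_i=\nu(\Pi+v_jv_j^\top)$ and $k^2-1$ rows with $V_i=\nu\, v_jv_j^\top$, where $\nu\ge1$. Let $U$ equal $v_j$ in the $j$-th special row and zero elsewhere.

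Since $\sum_iV_i=\nu k^2\,\mathrm{Id}$, the input-side Shampoo bound is at least $k^3\sqrt\nu$. The row-wise bound $\sum_i\|U_i\|_2\sqrt{\mathrm{tr}V_i}$ and its full-matrix version $\sum_i(\mathrm{rank}(V_i)\,U_i^\top V_iU_i)^{1/2}$ are both at least $k^{5/2}\sqrt\nu$. In contrast, (2) gives $\bar\Gamma(g)\le2k^2\sqrt\nu$ when $g$ is the indicator of the special rows. Up to logarithms, Theorem 3 improves on the best of these bounds by a factor of order $n^{1/4}$.

## 5 Conclusion

For a linear layer with convex losses and per-example gradients, learning all row and column magnitudes costs one logarithmic factor compared with knowing them. Learning an arbitrary matrix-valued magnitude costs a polynomial factor. When the geometry on the row magnitudes treats neurons symmetrically, a single efficient algorithm is near-optimal whichever geometry is chosen.

**Limitations and Future Work.** Our guarantees concern convex losses and new algorithms. They do not analyze Muown itself, and we report no experiments. Algorithm 1 takes exponential time. We do not know whether Theorem 2 can be achieved in polynomial time, or whether Theorems 1 and 2 hold without the rank-one assumption.

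## A Proofs

### A.1 Tools

For vectors $a_t,b_t\in\mathbb R^k$, let $a_S$ be the matrix with columns $a_t$, $t\in S$. By Cauchy–Binet, $\det(\sum_t\epsilon_ta_tb_t^\top)=\sum_{|S|=k}\det(a_S)\det(b_S)\prod_{t\in S}\epsilon_t$. Hence
$$\mathbb E\det\Big(\sum_t\epsilon_ta_tb_t^\top\Big)^2=\sum_{|S|=k}\det(a_S)^2\det(b_S)^2.\tag{3}$$
We use four published results.

**(T1) Noncommutative Khintchine inequality** (Lust-Piquard and Pisier, 1991; constant from Haagerup and Musat, 2007, Theorem 2.11). Any finite family of real $m\times n$ matrices can be split as $A_t=A_t'+A_t''$ so that $P=(\sum_tA_t'A_t'^\top)^{1/2}$ and $Q=(\sum_tA_t''^\top A_t'')^{1/2}$ satisfy
$$\mathrm{tr}P+\mathrm{tr}Q\le\sqrt3\,\mathbb E\Big\|\sum_t\epsilon_tA_t\Big\|_{S_1}.$$
The published statement is for square complex matrices. To obtain this version, pad with zeros, split, and then take real parts and restrict. Both traces are nuclear norms of concatenated matrices, so neither increases.

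**(T2) Hypercontractivity** (Bonami, 1970). A polynomial $Y$ of degree $k$ in independent signs satisfies $\|Y\|_{L^q}\le(q-1)^{k/2}\|Y\|_{L^2}$ for $q\ge2$.

**(T3) Stable polynomials** (Anari and Oveis Gharan, 2017, Theorem 1.1 and Fact 2.1). Let $f,f'$ be multilinear real stable polynomials with nonnegative coefficients $f_S,f'_S$. For every positive vector $\alpha$,
$$\sum_Sf_Sf'_S\ge e^{-\sum_t\alpha_t}\inf_{y,z>0}\frac{f(y)f'(z)}{\prod_t(y_tz_t/\alpha_t)^{\alpha_t}} .$$
Polynomials $\det(\sum_ty_tC_t)$ with $C_t\succeq0$ are real stable.

**(T4) Interpolation.** For $Q\succ0$,
$$\|XQ^{-1/2}\|_{S_2}\le\|X\|_{S_1}^{1/3}\,\|XQ^{-3/4}\|_{S_4}^{2/3}.$$
This is the three-lines theorem for Schatten norms (Simon, 2005, Chapter 2), applied to $z\mapsto XQ^{-3z/4}$ at $z=2/3$.

### A.2 Proposition 1 and Theorem 1

*Proof of Proposition 1.* Rescaling multiplies both sides of (1) by $\prod_{i\in I}g_i^2\prod_{j\in J}h_j^2$ and does not increase ranks. We may therefore assume $g=\mathbf 1$ and $h=\mathbf 1$. For $s>0$, define
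$$\Phi_s(A)=\det(\mathrm{Id}+A^\top A/s^2)=\sum_{|I|=|J|}s^{-2|I|}\det(A_{IJ})^2,$$
where the empty minor equals $1$. Since $\int_0^\infty\log(1+x^2/s^2)\,ds=\pi|x|$, we have $\int_0^\infty\log\Phi_s(A)\,ds=\pi\|A\|_{S_1}$. Assumption (1) gives $\Phi_s(M/\sqrt\kappa)\le\mathbb E\Phi_s(X)$, so
$$\frac\pi{\sqrt\kappa}\|M\|_{S_1}\le\int_0^\infty\log\mathbb E\Phi_s(X)\,ds.\tag{4}$$

Take $P,Q$ from (T1). Put $P_s=(\mathrm{Id}+P^2/s^2)^{1/2}$ and define $Q_s$ likewise. Write
$$\hat A_t=P_s^{-1}A_tQ_s^{-1}=\hat a_t\hat b_t^\top,\qquad\hat X=\sum_t\epsilon_t\hat A_t .$$
The function $\Phi_s$ is orthogonally invariant, so we may expand it in the eigenbases of $P_s$ and $Q_s$. All their eigenvalues are at least $1$. In these bases, each squared minor of $X=P_s\hat XQ_s$ is thus at most $\det(P_s)^2\det(Q_s)^2$ times that of $\hat X$. Hence
$$\Phi_s(X)\le\Phi_s(P)\,\Phi_s(Q)\,\Phi_s(\hat X).$$
By (3), Cauchy–Binet and Hadamard's inequality,
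$$\mathbb E\Phi_s(\hat X)=\sum_Ss^{-2|S|}\det(\hat a_S^\top\hat a_S)\det(\hat b_S^\top\hat b_S)\le\prod_t\big(1+\|\hat A_t\|_{S_2}^2/s^2\big).$$
Moreover, $\|\hat A_t\|_{S_2}^2\le2\|P_s^{-1}A_t'\|_{S_2}^2+2\|A_t''Q_s^{-1}\|_{S_2}^2$. Therefore
$$\log\mathbb E\Phi_s(X)\le\log\Phi_s(P)+\log\Phi_s(Q)+2\,\mathrm{tr}\frac{P^2}{s^2+P^2}+2\,\mathrm{tr}\frac{Q^2}{s^2+Q^2}.$$
The right side integrates to $2\pi(\mathrm{tr}P+\mathrm{tr}Q)$, which is at most $2\sqrt3\,\pi\,\mathbb E\|X\|_{S_1}$. Insert this in (4). ∎

*Proof of Theorem 1.* Let $X=\sum_t\epsilon_tG_t$ and $q=\log(8mn/\delta)\ge2$. By (T2) and Markov's inequality, a minor $Y$ of size $k$ satisfies
$$\mathbb P\big(Y^2>(e^2q)^k\,\mathbb EY^2\big)\le e^{-qk}.$$
The total failure probability is at most $\sum_{k\ge1}(mn)^ke^{-qk}\le\delta$. Outside this event, the realized sum satisfies (1) with $\kappa=e^2q$. Proposition 1 applies, and $2\sqrt3\,e<10$. ∎

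### A.3 Accounts

**Lemma 1.** *Suppose that, while an account is playing,*
$$H_t\succeq H_{t-1}+\gamma_t\gamma_t^\top\qquad\text{and}\qquad u_t:=\gamma_t^\top H_{t-1}^{-1}\gamma_t\le1/\tau .$$
*Then its balance stays positive. If it closes in round $t$, then $K_t\ge K_0\exp(\tau/4-\sum_{s\le t}u_s)$.*

*Proof.* Put $\phi_t=y_t^\top H_t^{-1}y_t$ and $z_t=-\gamma_t^\top H_{t-1}^{-1}y_{t-1}$. While the account plays, $z_t^2\le u_t\phi_{t-1}\le1$ and $K_t=K_{t-1}(1+z_t/2)>0$. The Sherman–Morrison formula gives
$$\phi_t-\phi_{t-1}\le1-\frac{(1-z_t)^2}{1+u_t}\le2z_t-z_t^2+4u_t\le4\log(1+z_t/2)+4u_t .$$
The last step uses $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Sum over the rounds, using $\phi_0=0$. ∎

Both algorithms have total deposit at most $1$. Consequently,
$$\mathrm{Reg}(U)\le1-\sum_{\text{accounts}}K_T+\langle M_T,U\rangle.\tag{5}$$
Note that $\langle M_T,U\rangle\le TB$. If all balances are positive and one of them reaches $TB$, the regret is at most $1$. Otherwise it suffices to bound $\|M_T^{g,h}\|_{S_1}$, because $\langle M_T,D^{g,h}\rangle\le\|D\|_{S_\infty}\|M_T^{g,h}\|_{S_1}$.

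### A.4 All Magnitudes at Once (Theorem 2)

Fix the realized gradients. Extend this family by the $mn$ matrices $\lambda e_ie_j^\top$, and let $X$ be the random signed sum of the extended family. Fix $I,J$ of size $k$. In this subsection, $a_t,b_t\in\mathbb R^k$ denote the factors restricted to $I$ and $J$.

We first find a pair of preconditioners adapted to this block.

**Lemma 2.** *There are $P,Q\succeq\lambda\,\mathrm{Id}_k$ with the following properties, where sums run over the extended family.*

1. *$P=\sum_t(b_t^\top Q^{-1}b_t)\,a_ta_t^\top$ and $Q=\sum_t(a_t^\top P^{-1}a_t)\,b_tb_t^\top$.*
2. *$\det P$ and $\det Q$ are at most $(2^{\ell-2}\lambda)^k$.*
3. *$\det P\det Q\le e^k\,\mathbb E\det(X_{IJ})^2$.*

*Proof.* Minimize $\sum_t(a_t^\top P^{-1}a_t)(b_t^\top Q^{-1}b_t)$ over $P,Q\succ0$ of determinant one. The added matrices contribute $\lambda^2\,\mathrm{tr}P^{-1}\,\mathrm{tr}Q^{-1}$, so sublevel sets are compact and the minimum $\rho$ is attained. Comparison with the identity gives $\rho\le T+\lambda^2k^2$.

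For $C\succ0$, the AM–GM inequality shows that the minimizer of $\mathrm{tr}(P^{-1}C)$ under $\det P=1$ is proportional to $C$. Apply this in each variable and then multiply $P$ by $\rho/k$. This yields property 1, with $\det P\det Q=(\rho/k)^k$.

Property 1 implies $P\succeq\lambda^2\,\mathrm{tr}(Q^{-1})\,\mathrm{Id}$, so $\lambda_{\min}(P)\lambda_{\min}(Q)\ge\lambda^2$. Replacing $(P,Q)$ by a suitable $(cP,Q/c)$ gives $P,Q\succeq\lambda\,\mathrm{Id}$. Each determinant is then at most $(\rho/(k\lambda))^k\le(\lambda(T+k))^k$. Since $T+k\le2^{\ell-2}$, property 2 follows.

For property 3, put $\alpha_t=(a_t^\top P^{-1}a_t)(b_t^\top Q^{-1}b_t)$ and discard the terms with $\alpha_t=0$. Let $v_t$ and $v_t'$ be the unit vectors along $P^{-1/2}a_t$ and $Q^{-1/2}b_t$. Property 1 says
$$\sum_t\alpha_tv_tv_t^\top=\sum_t\alpha_tv_t'v_t'^\top=\mathrm{Id}_k,\qquad\text{so}\qquad\sum_t\alpha_t=k .$$
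Consider the multilinear real stable polynomials
$$f(y)=\det\Big(\sum_ty_t\alpha_tv_tv_t^\top\Big),\qquad f'(z)=\det\Big(\sum_tz_tv_t'v_t'^\top\Big).$$
The coefficients of $f$ form a probability distribution on sets, with marginals $\partial_tf(\mathbf 1)=\alpha_t$. By AM–GM, $f(y)\ge\prod_ty_t^{\alpha_t}$. The same argument gives $f'(z)\ge\prod_t(z_t/\alpha_t)^{\alpha_t}$. Now (T3) and (3) yield
$$e^{-k}\le\sum_Sf_Sf'_S=\frac{\sum_S\det(a_S)^2\det(b_S)^2}{\det P\det Q}=\frac{\mathbb E\det(X_{IJ})^2}{\det P\det Q}.\qquad∎$$

The pair $(P,Q)$ depends on the whole gradient sequence. We now show that some account tracks it closely enough.

*Proof of Theorem 2.* Every account satisfies the assumptions of Lemma 1, because $L$ and $R$ only increase and $u_t\le\lambda^{-2}\le1/(32\ell^2k)$.

*Step 1: one good account per block.* Define a list $\sigma$ by the following rule. In round $t$, repeat the update of $L$ as long as
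$$a_t^\top L^{-1}a_t>\ell\,a_t^\top P^{-1}a_t .$$
Each update doubles $\det L$ and adds less than $1/\ell$ to $\mathrm{tr}(P^{-1}L)$, which starts at most at $k$. After $N\le k\ell$ updates this trace is at most $2k$. By AM–GM and Lemma 2,
$$2^N\lambda^k=\det L\le2^k\det P\le(2^{\ell-1}\lambda)^k .$$
Hence the number of updates never reaches $k\ell$. Pad $\sigma$ with zeros, and define $\sigma'$ in the same way from $R$ and $Q$. Call the account with these two lists *good*.

In a round that appears in neither list, the good account has $u_t\le\ell^2\alpha_t$. There are at most $2k\ell$ other rounds, and in them $u_t\le1$. Thus $\sum_tu_t\le3\ell^2k$. If a good account closes, Lemma 1 shows that its balance is at least $2^{-3\ell^2k}e^{5\ell^2k}\ge TB$, and (5) finishes the proof. Assume from now on that no good account closes.

*Step 2: every minor is small.* Let $L,R$ be the final matrices of the good account. Since $b_tb_t^\top\preceq(b_t^\top Q^{-1}b_t)Q$, property 1 gives $\sum_{t\le T}\gamma_t\gamma_t^\top\preceq Q\otimes P$. Hence $H_T\preceq(R+Q)\otimes(L+P)$. Because the account has not closed,
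$$\big\|(L+P)^{-1/2}(M_T)_{IJ}(R+Q)^{-1/2}\big\|_{S_2}^2\le32\ell^2k .$$
The trace bounds of Step 1 give $\det(L+P)\le3^k\det P$ and $\det(R+Q)\le3^k\det Q$. Applying AM–GM to the squared singular values and then property 3, we obtain
$$\det\big((M_T)_{IJ}\big)^2\le(288\,e\,\ell^2)^k\,\mathbb E\det(X_{IJ})^2 .$$

*Step 3: all rescalings.* This holds for every block, so Proposition 1 gives $\|M_T^{g,h}\|_{S_1}\le100\,\ell\,\mathbb E\|X^{g,h}\|_{S_1}$ for all $g,h$. The added part of $X^{g,h}$ has Frobenius norm $\lambda\|g\|_2\|h\|_2$ and rank at most $d$. Therefore
$$\mathbb E\|X^{g,h}\|_{S_1}\le\mathcal R(g,h)+6\ell d\,\|g\|_2\|h\|_2 .$$
Both claims follow from (5) and the linearity of $U\mapsto\langle M_T,U\rangle$. ∎

### A.5 Every Symmetric Geometry (Theorem 3)

*Proof.* In each copy, row $i$ is an account with $\gamma_t=G_{t,i}$ and $H_t=\mu r_{t,i}Q_t$. The square root is operator monotone, so $Q_t\succeq Q_{t-1}$, and
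$$H_t\succeq H_{t-1}+(\gamma_t^\top Q_{t-1}^{-1}\gamma_t)\,Q_{t-1}\succeq H_{t-1}+\gamma_t\gamma_t^\top .$$
Also $u_t\le r_{t,i}-r_{t-1,i}\le\mu^{-2}\le1/\tau$. The deactivation rule ensures $r_{t,i}\le2+\log(2m)\le\ell$, so $\sum_tu_t\le\ell$. By Lemma 1, all balances are positive, and a closing account has balance at least $e^{2\ell}/(2m\ell)\ge TB$. By (5), we may assume that no account closes.

Write $M=M_T$, and let $\mathbf 1_I$ be the indicator of $I$. For $0\le s\le m$, put
$$\Gamma_s=\max_{|I|\le s}\Gamma(\mathbf 1_I),\qquad N_s=\max_{|I|\le s}\|\mathrm{Diag}(\mathbf 1_I)M\|_{S_1}.$$
Fix $s\ge1$, and consider the copy with the smallest $\mu$ such that $\mu s\ge42\sqrt\ell\,\Gamma_s$. It exists because $\Gamma_s\le s\sqrt T$, and it satisfies
$$\mu s\le84\sqrt\ell\,(\Gamma_s+s).\tag{6}$$
Let $Q,p_i,r_i$ denote its final values, and put $F=\mathrm{tr}(Q-\mu\,\mathrm{Id})$.

*Step 1: $F$ bounds the total weight.* Let $E_t=Q_t^2-Q_{t-1}^2$. Then $E_t\preceq\mathrm{Id}\preceq Q_{t-1}^2$, so $Q_{t-1}^{-1}\preceq\sqrt2\,Q_t^{-1}$. Concavity of the trace of the square root gives $\mathrm{tr}(Q_t^{-1}E_t)\le2\,\mathrm{tr}(Q_t-Q_{t-1})$. Hence
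$$\mu\sum_{t,i}p_{t,i}(r_{t,i}-r_{t-1,i})=\sum_t\mathrm{tr}(Q_{t-1}^{-1}E_t)\le3F .$$
The map $p(r)=\min\{1,e^{r-1}/(2m)\}$ is nondecreasing and has $p'\le p$. So $p_{t,i}(r_{t,i}-r_{t-1,i})\ge p_{t,i}-p_{t-1,i}$, with $p_{0,i}=1/(2m)$. Therefore
$$\sum_i\Big(p_i-\frac1{2m}\Big)\le\frac{3F}\mu .\tag{7}$$
All terms are nonnegative, and a retired row contributes at least $1/2$. Thus at most $6F/\mu$ rows retire.

*Step 2: $F$ is small.* Define
$$\tilde V_i=\sum_{t:\ i\text{ active}}\frac{p_{t,i}}{p_i}\,G_{t,i}G_{t,i}^\top,\qquad A=\sum_ip_i\tilde V_i=Q^2-\mu^2\,\mathrm{Id}.$$
Then $\tilde V_i\preceq V_i$ and $\mathrm{tr}(Q^{-1}\tilde V_i)\le\mu(r_i-1)\le\mu\ell$. Let $X$ have independent rows, where row $i$ is drawn from $\mathcal N(0,\tilde V_i)$ with probability $p_i$ and is zero otherwise. Put
$$F'=\mathbb E\|XQ^{-1/2}\|_{S_2}^2=\mathrm{tr}(Q^{-1}A)\ge F .$$
A centered Gaussian vector satisfies $\mathbb E\|z\|^4\le3(\mathbb E\|z\|^2)^2$. Using independence, $A\preceq Q^2$ and $Q\succeq\mu\,\mathrm{Id}$, we get
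$$\mathbb E\|XQ^{-3/4}\|_{S_4}^4\le\mathrm{tr}(Q^{-3}A^2)+3\sum_ip_i\big(\mathrm{tr}\,Q^{-3/2}\tilde V_i\big)^2\le F'+3\ell F'\le4\ell F' .$$
By (T4) and Hölder's inequality, $F'\le(\mathbb E\|X\|_{S_1})^{2/3}(4\ell F')^{1/3}$. Thus $F\le2\sqrt\ell\,\mathbb E\|X\|_{S_1}$.

Condition on the set of sampled rows and split it into groups of size at most $s$. Since $\tilde V_i\preceq V_i$, Jensen's inequality bounds the expected nuclear norm of each group by $\Gamma_s$. With (7), this gives
$$\mathbb E\|X\|_{S_1}\le\Big(1+\frac1s\sum_ip_i\Big)\Gamma_s\le\Big(\frac32+\frac{3F}{\mu s}\Big)\Gamma_s .$$
The choice of $\mu$ now yields $F\le\mu s/14+F/7$, that is, $F\le\mu s/12$. By Step 1, at most $s/2$ rows retire in this copy.

*Step 3: sets of $s$ rows.* Let $I$ consist of at most $s$ rows that are still active. Let $D$ be supported on $I$ with $\|D\|_{S_\infty}\le1$. Then $\mathrm{tr}(DQD^\top)\le F+\mu s$, and $M_i^\top Q^{-1}M_i\le\tau\mu\ell$ for $i\in I$. By Cauchy–Schwarz,
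$$\langle M,D\rangle\le\sqrt{(F+\mu s)\,s\tau\mu\ell}\le4\ell\mu s .$$
An arbitrary set of at most $s$ rows splits into active and retired rows. Using (6),
$$N_s\le336\,\ell^{3/2}(\Gamma_s+s)+N_{\lfloor s/2\rfloor}.$$
This holds for every $s\ge1$, and the recursion reaches $N_0=0$ within $\ell$ steps. Hence $N_s\le336\,\ell^{3/2}(\ell\,\Gamma_s+2s)$.

*Step 4: arbitrary magnitudes.* Let $g_{(1)}\ge g_{(2)}\ge\cdots$ be the sorted absolute values of $g$. For each power of two $s\le m$, group the rows whose rank in this order lies in $[s,2s)$. There are at most $\ell$ groups, and
$$\|\mathrm{Diag}(g)M\|_{S_1}\le\sum_sg_{(s)}N_s .$$
The function $\Gamma$ is nondecreasing in each $|g_i|$. Permuting the $s$ largest entries onto a set that attains $\Gamma_s$ therefore shows $g_{(s)}\Gamma_s\le\bar\Gamma(g)$. Also $\sum_ss\,g_{(s)}\le2\|g\|_1$. We conclude that
$$\|\mathrm{Diag}(g)M\|_{S_1}\le336\,\ell^{3/2}\big(\ell^2\,\bar\Gamma(g)+4\|g\|_1\big),$$
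and (5) completes the proof. ∎

### A.6 Optimality (Proposition 2)

*Proof.* On a fixed sequence with independent random signs, the total loss of any learner has mean zero. Part (a) then follows from the duality of the spectral and nuclear norms.

For (b), split each eigenvalue $\nu$ of each $V_i$ into $\lceil\nu\rceil$ equal pieces. This writes $V_i$ as a sum of terms $vv^\top$ with $\|v\|_2\le1$, using at most $T$ terms over all rows. Present the matrices $e_iv^\top$ with random signs, padded with zeros. By (a), the expected supremum is at least $\sup_{g\in\mathcal G}\mathcal R(g,\mathbf 1)$.

Replacing the signs by standard Gaussians turns $\mathcal R(g,\mathbf 1)$ into $\Gamma(g)$. For the splitting in (T1) of the rescaled matrices, Jensen's inequality gives
$$\Gamma(g)\le\mathrm{tr}P+\mathrm{tr}Q\le\sqrt3\,\mathcal R(g,\mathbf 1).$$
Finally, $\sup_{\mathcal G}\Gamma=\sup_{\mathcal G}\bar\Gamma$ by permutation invariance.

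For (c), present each coordinate vector $T/m$ times with random signs. Write a unit comparator $u$ as the magnitude $uu^\top$ times the direction $u$. Its noise coefficient is
$$\mathbb E\Big|\sum_t\epsilon_t\langle u,G_t\rangle\Big|\le\sqrt{T/m}.$$
The expected regret against the best unit $u$ is $\mathbb E\|M_T\|_2$. This is at least $\sqrt{T/3}$ by (T1), because every splitting has $\mathrm{tr}P+\mathrm{tr}Q\ge(\sum_t\|G_t\|_2^2)^{1/2}$. ∎
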